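# Robust Trainability of Single Neurons on Decision Lists

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision list on $n$ Boolean variables can be learned efficiently, and a single neuron can represent it. We ask how performance degrades when the best decision list makes a few errors. A loss of a factor $O(n)$ is easy to achieve, and we show that this is essentially optimal. For every $\gamma>0$ it is NP-hard to distinguish samples on which a list with $n^\gamma$ literals makes at most $n^\gamma$ errors from samples on which every neuron makes at least $n^{1-\gamma}$ errors. This holds even if each example has at most five nonzero entries and two hidden units classify the sample perfectly. Under the exponential time hypothesis the factor rises to $n/(\log n)^{O(\log\log n)}$.

We derive two further results, assuming RP ≠ NP. A polynomial-time learner that outputs a halfspace, and whose sample size is nearly linear in $1/\epsilon$, cannot learn decision lists attribute-efficiently. And a neuron on integer inputs cannot be trained to reach any inverse polynomial accept rate, even when the accept rate $1-n^{-1+\gamma}$ is possible.

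## 1 Introduction

A decision list examines a sequence of literals and outputs the label attached to the first one that is true. A neuron computes the indicator of a halfspace $w\cdot x\ge\tau$. On $\{0,1\}^n$ we have

$$\text{Monomials}\subseteq\text{1-DL}\subseteq\text{Boolean Halfspaces},$$

and all three classes are PAC learnable. Höffgen, Simon and Van Horn [17] asked what happens when the target lies outside the class. They called the factor by which an efficient learner misses the optimal error its *degradation*. They proved that no constant limits the degradation of any of the three classes, unless RP = NP.

This leaves open how large the degradation is, and whether the three classes really behave alike. For monomials, factors close to $n^{1/3}$ are now achievable [6, 10]. We determine the exponent for decision lists: it is 1. Unless RP = NP, no efficient learner comes within a factor $n^{1-\gamma}$ of the best decision list, even if it may output an arbitrary halfspace. The step from monomials to decision lists therefore already brings in essentially the whole difficulty of training a neuron robustly.

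The same construction bears on Blum's question [7] whether short decision lists can be learned from few examples when most variables are irrelevant. We answer it negatively, unless RP = NP, for mistake-bounded learners whose hypotheses are halfspaces. The same holds for PAC learners that output halfspaces and have a nearly linear dependence on $1/\epsilon$. Finally, it was conjectured in [17] that heuristical learning has unlimited degradation. We show that no polynomial in $n$ limits it, again unless RP = NP.

All results concern hypotheses computed by a single neuron. The proofs start from 3SAT and do not use the PCP theorem. We build a monotone circuit that checks an encoded truth assignment and can be fooled only by switching on very many inputs. We then translate the circuit into a sample on which a decision list can imitate the computation and a neuron can do no better.

Section 2 contains the definitions and the upper bound. Section 3 constructs the circuit, and Section 4 proves the main theorem. Section 5 treats short decision lists. Section 6 treats accept and reject rates. Section 7 discusses earlier work, the origin of the tools, and open problems.

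## 2 Degradation and Minimization

We use the terminology of [17]. Logarithms are binary.

- A *decision list* is a sequence $(l_1,c_1)\cdots(l_k,c_k)(\text{true},c_{k+1})$ with literals $l_i$ and labels $c_i\in\{0,1\}$. Its *length* is $k$. The class of these lists is 1-DL.
- A *sample* is a finite multiset of labeled examples. It is *Hyperplanes-legal* if some hyperplane contains all its positive examples and none of its negative ones. A net with two hidden units classifies such a sample without error.
- **MinDis**$(H)$ is the problem of finding a hypothesis in $H$ with the fewest errors on a given sample.
- A *learning algorithm* receives $n$, an accuracy $\epsilon$, a confidence $\delta$, and random examples from an unknown distribution. It runs in time polynomial in $n$, $1/\epsilon$, $1/\delta$ and the length of an example.
- Its *1-DL-degradation is limited by* $d(n)$ if, with probability at least $1-\delta$, its hypothesis has error at most $d(n)\cdot\mathrm{opt}(\text{1-DL})+\epsilon$. Here $\mathrm{opt}(\text{1-DL})$ is the least error of a decision list.

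The link between learning and minimization is standard [17, 22].

**Lemma 2.1** *Suppose it is NP-hard to distinguish Hyperplanes-legal samples on which some decision list makes at most $k(n)$ errors from those on which every halfspace makes more than $d(n)k(n)+1$ errors. If RP ≠ NP, then no learning algorithm that outputs halfspaces has 1-DL-degradation limited by $d(n)$, even when the target is a hyperplane.*

**Proof.** Run the learner on the uniform distribution over the sample $S$, with $\epsilon=1/(|S|+1)$ and $\delta=1/2$. Accept if its output makes at most $d(n)k(n)+1$ errors. This happens with probability at least $1/2$ in the first case and never in the second. □

A linear upper bound is well known; see [18], and [3] for halfspaces. We include an argument for comparison.

**Proposition 2.2** *MinDis(1-DL) can be approximated within a factor $4n$ in polynomial time.*

**Proof.** Rivest's algorithm [23] repeatedly picks a literal that is satisfied by some remaining examples, all of the same label, and removes those examples. Suppose it gets stuck. Then every literal satisfied by a remaining example is satisfied by both a positive and a negative one. Choose such a pair for each of these literals. This gives a set $B$ of at most $4n$ examples.

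Every decision list errs on $B$, because its first item that applies to any member of $B$ applies to members of both labels. Discard $B$ and start again. The discarded sets are disjoint, so their number is at most the optimum. □

## 3 Monotone Circuits and Sparse Inputs

We need the following notions.

- A *circuit* is an acyclic network of inputs and of AND and OR gates with at most two children, with one output node. An AND gate without children is true, and an OR gate without children is false. Larger fan-in abbreviates a tree of gates.
- The *size* of a circuit is its number of nodes. The *depth* of a node is the length of a longest path down from it. The depth of the circuit is that of its output.
- A set $T$ of inputs *satisfies* the circuit if the output is true when exactly the inputs in $T$ are true.
- An OR gate $v$ has one *guard* $(v,A)$, where $A$ is its set of children. An AND gate $v$ has a guard $(v,\{u\})$ for each child $u$. Thus a gate is false iff it has a guard $(v,A)$ with all of $A$ false.
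- A *derivation* is a set $U$ of nodes that contains the output and meets $A$ for every guard $(v,A)$ with $v\in U$. If $T$ satisfies the circuit, the true nodes form a derivation whose inputs are $T$.

Throughout, $\varphi$ is a 3-CNF formula with $N$ variables, at least one clause, and no repeated clauses. By adding variables we may assume that $N$ is large.

**Theorem 3.1**

1. *For every $\gamma>0$ there are a constant $0<\beta<1$ and a polynomial-time transformation of $\varphi$ into a circuit with the following properties. The number $M\ge N$ of inputs is a power of two, the size is at most $M^{1+\gamma}$, and the depth is at most $M^\gamma$. If $\varphi$ is satisfiable, there is a derivation with at most $M^\gamma$ nodes. Otherwise every satisfying set has more than $\beta M$ elements.*

2. *Let $J=\lceil\sqrt N\rceil$. In time $2^{O(J)}$ one can transform $\varphi$ into a circuit with $M=\Theta(2^J)$ inputs and size at most $M\cdot J^{O(1)}$. If $\varphi$ is satisfiable, some set of $J^{O(\log J)}$ inputs satisfies it. Otherwise every satisfying set has more than $M/J^{O(1)}$ elements.*

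We begin with a code. Fix an integer $j\ge1$. Let $H$ be the power of two with $Nj\le H<2Nj$, and put

$$m=\lceil 2j/\log H\rceil,\qquad q=2H^2 .$$

Then $2^{2j}\le H^m\le 2^{2j}H$ and $q^m\le H^{3m}$. Since $m\le 2j$, we also have $(N-1)(H-1)m<q$.

Let $E\in\mathbb F_q[Y]$ be irreducible of degree $N$. In characteristic two such a polynomial can be found in deterministic polynomial time [25]. For $z\in\mathbb F_2^N$ and $r\in\mathbb F_q$ define

$$f_z=\sum_{i=1}^N z_iY^{i-1},\qquad f_{z,l}=f_z^{H^l}\bmod E,\qquad h_r(z)=\big(f_{z,0}(r),\dots,f_{z,m-1}(r)\big).$$

Each $h_r$ is $\mathbb F_2$-linear, because $H$ is a power of two. This is the code of Parvaresh and Vardy [21]. The following lemma and its proof are adapted from [15].

**Lemma 3.2** *Let $A\subseteq\mathbb F_q^m$ with $|A|<H^m$. Then fewer than $H^m$ vectors $z$ satisfy $h_r(z)\in A$ for all $r$.*

**Proof.** By counting coefficients, some nonzero polynomial $G$ in $m$ variables, of degree less than $H$ in each, vanishes on $A$. Let $z$ be as in the statement. The polynomial $G(f_{z,0},\dots,f_{z,m-1})$ has degree less than $q$ and vanishes on $\mathbb F_q$, so it is zero. Hence $f_z$ is a root of $G(Z,Z^H,\dots,Z^{H^{m-1}})$ in the field $\mathbb F_q[Y]/(E)$. This univariate polynomial is nonzero and has degree less than $H^m$. Distinct vectors $z$ give distinct roots. □

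So a small set of symbols contains only a few complete codewords. A circuit with negations could decode them and test each against $\varphi$. The next lemma achieves the same effect without negations. Its gates record only *two* facts about a codeword at a time. Arbitrarily many facts can nevertheless be tied to the same codeword, by pairing each of them with a common fingerprint.

**Lemma 3.3** *In time polynomial in $N$ and $2^j$ one can construct a circuit with the following properties. If $\varphi$ is satisfiable, some set of $Nq$ inputs satisfies it. Otherwise every satisfying set has at least $2^{2j}$ elements.*

**Proof.** Let $\mathbb K$ be the field with $2^{\lceil\log N\rceil}H^{2m}$ elements. For $\lambda\in\mathbb K$ define the *fingerprint* $g_\lambda(z)=\sum_i z_i\lambda^{i-1}$. Two distinct vectors have the same fingerprint for fewer than $N$ values of $\lambda$. Therefore:

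$$\text{on every set of at most } H^m \text{ vectors, some } g_\lambda \text{ is injective.}\tag{1}$$

A *fact* is a pair $f=(h,\sigma)$. Here $h$ is one of the maps $h_r$, one of the maps $g_\lambda$, or a coordinate of $z$, and $\sigma$ lies in the target space of $h$. A vector $z$ *obeys* $f$ if $h(z)=\sigma$. In particular, every literal of $\varphi$ is a fact. There are polynomially many facts.

Write $F_\lambda$ for the set of facts with first component $g_\lambda$. For a vector $e$, put $f+e=(h,\sigma+h(e))$. By linearity, $z$ obeys $f+e$ iff $z+e$ obeys $f$.

The inputs are $I(i,r,\sigma)$ for $1\le i\le N$, $r\in\mathbb F_q$ and $\sigma\in\mathbb F_q^m$. For $0\le i\le N$ and all facts $f,f'$ there is a gate $P_i(f,f')$. The gate $P_0(f,f')$ is a constant, true iff the zero vector obeys both facts. With $e_i$ the $i$-th unit vector, define

$$P_i(f,f')=\bigwedge_{\lambda}\ \bigvee_{t\in F_\lambda}\ \bigvee_{e\in\{0,e_i\}}\Big[P_{i-1}(t,f+e)\wedge P_{i-1}(t,f'+e)\wedge B_i(t,e)\Big],$$

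where

$$B_i(t,e)=\bigwedge_{r}\ \bigvee_{\sigma}\Big[P_{i-1}\big(t,(h_r,\sigma)+e\big)\wedge I(i,r,\sigma)\Big].$$

The output is

$$\bigwedge_\lambda\ \bigvee_{t\in F_\lambda}\ \bigwedge_{\text{clauses }\psi}\ \bigvee_{\text{literals }f\text{ of }\psi}P_N(t,f).$$

The size is polynomial in $N$ and $2^j$.

Suppose that $z$ satisfies $\varphi$. Put $z^i=(z_1,\dots,z_i,0,\dots,0)$ and switch on the $Nq$ inputs $I(i,r,h_r(z^i))$. By induction, $P_i(f,f')$ is true whenever $z^i$ obeys $f$ and $f'$: choose $t=(g_\lambda,g_\lambda(z^{i-1}))$, $e=z_ie_i$ and $\sigma=h_r(z^i)$. The choice $t=(g_\lambda,g_\lambda(z))$ then makes the output true.

Conversely, let $T$ be a satisfying set with $|T|<2^{2j}$. Put $K_0=\{0\}$, and for $i\ge1$ put

$$K_i=\{z:\ I(i,r,h_r(z))\in T\text{ for all }r\}.$$

Lemma 3.2, applied to the symbols $\sigma$ occurring in $T$, gives $|K_i|<H^m$.

**Claim** If $P_i(f,f')$ is true, then some member of $K_i$ obeys both $f$ and $f'$.

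This is clear for $i=0$. For $i\ge1$, use (1) to choose $\lambda$ with $g_\lambda$ injective on $K_{i-1}$. Take $t\in F_\lambda$ and $e$ for which the bracket in the definition of $P_i(f,f')$ is true.

By induction, each true gate $P_{i-1}(t,\cdot)$ is witnessed by a member of $K_{i-1}$ that obeys $t$. There is only one such member, say $z$, so it witnesses all these gates at once. Hence $z+e$ obeys $f$ and $f'$. Since $B_i(t,e)$ is true, for every $r$ there is a $\sigma$ with $h_r(z+e)=\sigma$ and $I(i,r,\sigma)\in T$. Thus $z+e\in K_i$, which proves the claim.

Finally, choose $g_\lambda$ injective on $K_N$ and argue in the same way at the output. A single member of $K_N$ obeys a literal of every clause, so $\varphi$ is satisfiable. □

Next we reduce the number of inputs. We use the extractors of Guruswami, Umans and Vadhan [15], with min-entropy $2j$, output length $j$ and error $1/4$. They give, for all $\ell\ge 2j$, a polynomial-time map

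$$\mathrm{Ext}:\{0,1\}^\ell\times\{0,1\}^{d}\to\{0,1\}^j,\qquad d=O(\log\ell),$$

such that $\mathrm{Ext}(X\times\{0,1\}^d)$ has at least $\frac34 2^j$ elements whenever $|X|\ge2^{2j}$.

**Lemma 3.4** *There is an absolute integer $c\ge2$ such that, in time polynomial in $N$ and $2^j$, one can construct a circuit $C_j$ with $2^j$ inputs and size at most $(N2^j)^c$ that has the following properties. If $\varphi$ is satisfiable, some set of at most $(Nj)^c$ inputs satisfies $C_j$. Otherwise every satisfying set contains more than half of the inputs.*

**Proof.** Name the inputs of Lemma 3.3 by distinct strings of length $\ell=O(j+\log N)$, with $\ell\ge2j$. The new inputs are the elements of $\{0,1\}^j$. Replace each old input $x$ by the AND of the new inputs $\mathrm{Ext}(x,s)$ over all seeds $s$.

In the satisfiable case, $Nq2^d=(Nj)^{O(1)}$ new inputs suffice. In the other case, a satisfying set makes at least $2^{2j}$ old inputs true, and it contains their image under Ext. □

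**Proof of Theorem 3.1.** Given $j_1,\dots,j_L$, start with $C_{j_1}$. Replace each input by a separate copy of $C_{j_2}$, each input of these by a separate copy of $C_{j_3}$, and so on. The result has $M=2^{j_1+\dots+j_L}$ inputs.

If $\varphi$ is satisfiable, at most $\prod_l(Nj_l)^c$ inputs satisfy it. If not, every true copy has more than half of its inputs true, so more than $M/2^L$ inputs are needed.

For part 1, take a constant $L\ge4c/\gamma$, let every $j_l$ equal $j=L\lceil\log N\rceil$, and put $\beta=2^{-L}$. Then $M$ is polynomial in $N$. Each copy has size at most $2^{2cj}=M^{2c/L}$, and there are at most $M$ copies. This gives the size bound. The depth is at most $LM^{2c/L}\le M^\gamma$.

In the satisfiable case we descend only into the copies attached to the chosen inputs. Their number is at most $(Nj)^{cL}\le N^{2cL}\le M^{2c/L}$. Their true nodes form a derivation with at most $M^{4c/L}\le M^\gamma$ nodes.

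For part 2, let $\rho_1=J$. As long as $\rho_l\ge c$, put $j_l=\lfloor\rho_l/c\rfloor$ and $\rho_{l+1}=\rho_l-j_l$. Since $j_l\ge\rho_l/(2c)$, this stops after $L=O(\log J)$ steps, with $2^{J-c}<M\le 2^J$. The copies on level $l$ have total size at most

$$2^{J-\rho_l}(N2^{j_l})^c\le N^c2^J .$$

The remaining bounds follow from $N\le J^2$. □

## 4 Limited Degradation and Decision Lists

We can now state the main result.

**Theorem 4.1** *For every $\gamma>0$ it is NP-hard to distinguish between the following two cases for a sample in $\{0,1\}^n$.*

1. *Some decision list of length at most $n^\gamma$ makes at most $n^\gamma$ errors.*
2. *Every halfspace makes at least $n^{1-\gamma}$ errors.*

*This holds for Hyperplanes-legal samples without repetitions in which every example has at most five entries equal to 1.*

We identify a Boolean example with its set of true variables, and write $w(x)$ for the weight of a variable $x$.

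Let $C$ be a circuit of depth $D$ with output $o$. We use two default variables $a,b$, two variables $x_v,y_v$ for each node $v$, and disjoint pairs of variables $Z_1,\dots,Z_{D'}$, where $D'=2D+4$. Put $Z_0=\emptyset$. Let $R$ be the following set of examples.

| Example | Label | Range |
|---|---|---|
| $\{a\}$ | $+$ | |
| $\{b\}$ | $-$ | |
| $\{x_v,y_v,b\}$ | $-$ | all nodes $v$ |
| $\{y_v,a\}\cup\{x_u:u\in A\}$ | $+$ | all guards $(v,A)$ |
| $\{z,b\}\cup Z_{i-1}$ | $+$ | $z\in Z_i$, $i$ odd |
| $\{z,a\}\cup Z_{i-1}$ | $-$ | $z\in Z_i$, $i$ even |
| $\{x_o,b\}\cup Z_{D'}$ | $+$ | |

The last three rows force a large weight at the output. The two rows above them allow a gate to have a large weight only if each of its guards contains a child of large weight. The next lemma makes this precise.

**Lemma 4.2**

1. *For every derivation $U$ there is a decision list of length $2|U|+2D'+1$ that is consistent with $R$. For an input $v$, it labels $\{y_v,a\}$ positive iff $v\notin U$.*

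2. *Let the halfspace $w\cdot x\ge\tau$ be consistent with $R$, and put $\Delta=w(a)-w(b)$. Then $C$ is satisfied by the set*
$$T(w)=\{\text{inputs }v:\ -w(y_v)>\Delta\}.$$

3. *The set $R$, together with the positive examples $\{y_v,a\}$ for all inputs $v$, is Hyperplanes-legal.*

**Proof.** For part 1, order $U$ so that children precede parents. For each $v\in U$ in this order, list $(y_v,0)(x_v,1)$. Continue with the variables of $Z_{D'},Z_{D'-1},\dots,Z_1$, using label 1 for odd indices and 0 for even ones. End with $(a,1)(\text{true},0)$.

The examples $\{a\}$ and $\{b\}$ are classified correctly. The example $\{x_v,y_v,b\}$ is decided by $y_v$ if $v\in U$, and by the final item otherwise.

Consider the example of a guard $(v,A)$. If $v\in U$, then some $x_u$ with $u\in A$ precedes $y_v$. If $v\notin U$, then $y_v$ is not in the list. Either way the example is labeled positive.

The examples in the last three rows are decided by $z$ and by $x_o$, respectively. The assertion about $\{y_v,a\}$ is immediate.

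For part 2, the first two rows give $w(b)<\tau\le w(a)$, so $\Delta>0$. The third row gives

$$w(x_v)<-w(y_v)+\tau-w(b)\le -w(y_v)+\Delta.\tag{2}$$

Combining the third and fourth rows gives, for each guard $(v,A)$,

$$w(x_v)<\Delta+\sum_{u\in A}w(x_u).\tag{3}$$

Evaluate $C$ on $T(w)$. We claim that every false node $v$ of depth $i$ satisfies

$$w(x_v)<(3\cdot2^i-1)\Delta .$$

For an input this follows from (2). For a gate it follows by induction from (3), applied to a guard whose members, at most two, are all false.

On the other hand, let $W_i$ be the minimum of $(-1)^{i+1}w(z)$ over $z\in Z_i$. The last three rows give

$$W_1\ge\tau-w(b),\qquad W_2\ge2W_1+w(a)-\tau\ge\Delta,\qquad W_{i+1}\ge2W_i,\qquad w(x_o)\ge2W_{D'} .$$

Thus $w(x_o)\ge2^{2D+3}\Delta$, and the output cannot be false.

For part 3, give weight $-1$ to $b$, weight 1 to the variables of $Z_i$ for odd $i$, weight $1/2$ to those of $Z_{D'}$, and weight 0 to all others. Every positive example has total weight 0. Every negative example has total weight $-1$, $2$ or $5/2$. □

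It remains to make errors on $R$ expensive. As in [17], extra variables take the place of repetitions. Add a variable $d_v$ for each of the $M$ inputs. Let $S(C)$ consist of

- the examples $e\cup\{d_v\}$, labeled like $e$, for all $e\in R$ and all inputs $v$;
- the positive examples $\{y_v,a,d_v\}$ for all inputs $v$.

The dimension $n$ is at least $M$ and is linear in the size of $C$. Every example has at most five ones. Giving the new variables weight 0 shows that $S(C)$ is Hyperplanes-legal.

**Lemma 4.3** *For each integer $k<M$ the following are equivalent.*

1. *Some set of at most $k$ inputs satisfies $C$.*
2. *Some decision list makes at most $k$ errors on $S(C)$.*
3. *Some halfspace makes at most $k$ errors on $S(C)$.*

**Proof.** The list of Lemma 4.2 errs once for each input in $U$, so 1 implies 2. Every decision list is a Boolean halfspace [17, Lemma 4.6], so 2 implies 3.

Now let $(w,\tau)$ make at most $k$ errors. Call an input $v$ *clean* if no example containing $d_v$ is misclassified. At most $k$ inputs are not clean, so some input is clean.

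For clean $v$, the halfspace with weights $w$ and threshold $\tau_v=\tau-w(d_v)$ is consistent with $R$. Hence $T(w)$ satisfies $C$. This halfspace also accepts $\{y_v,a\}$, so

$$-w(y_v)\le w(a)-\tau_v<\Delta .$$

The set $T(w)$ does not depend on the threshold, and therefore it contains no clean input. □

**Proof of Theorem 4.1.** Apply Theorem 3.1(1) with $\gamma/2$ and form $S(C)$. Then $M\le n=O(M^{1+\gamma/2})$.

If $\varphi$ is satisfiable, Lemma 4.2 gives a list of length $O(M^{\gamma/2})$ with at most $M^{\gamma/2}$ errors. If not, Lemma 4.3 shows that every halfspace makes more than $\beta M\ge n^{1-\gamma}$ errors. □

**Corollary 4.4** *Let $\gamma>0$.*

1. *Unless P = NP, no class $H$ with 1-DL $\subseteq H\subseteq$ Boolean Halfspaces admits a polynomial-time approximation of MinDis$(H)$ within a factor $n^{1-\gamma}$.*
2. *Unless RP = NP, no learning algorithm that outputs halfspaces has 1-DL-degradation limited by $n^{1-\gamma}$, even when the target is a hyperplane.*

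**Proof.** Use Theorem 4.1 with $\gamma/3$, and Lemma 2.1. □

A stronger assumption brings the lower bound closer to Proposition 2.2.

**Theorem 4.5** *There is a constant $\kappa$ with the following property. Suppose a polynomial-time algorithm always finds a halfspace whose number of errors is at most $n/(\log n)^{\kappa\log\log n}$ times that of the best decision list, for all large $n$. Then 3SAT is solvable in time $2^{O(\sqrt N)}$, contrary to the exponential time hypothesis.*

**Proof.** Form $S(C)$ from Theorem 3.1(2). Then $n\le M\cdot J^{O(1)}$ and $\log n=\Theta(J)$. By Lemma 4.3, the gap between the two cases is at least

$$M/J^{O(\log J)}\ge n/(\log n)^{O(\log\log n)} .$$

For large enough $\kappa$ the algorithm separates the cases in time $2^{O(J)}$. □

## 5 Short Decision Lists and Single Neurons

An error on $\{y_v,a\}$ can be avoided by giving this example a private variable. The cost then appears as an additional weight. This first shows that a neuron cannot be pruned even approximately well.

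**Theorem 5.1** *For every $\gamma>0$ it is NP-hard to distinguish Boolean samples consistent with a decision list of length at most $n^\gamma$ from samples for which every consistent halfspace has at least $n^{1-\gamma}$ nonzero weights.*

**Proof.** Take the circuit of Theorem 3.1(1) with $\gamma/2$. The sample consists of $R$ and the positive examples $\{y_v,a,c_v\}$, with a new variable $c_v$ for each input $v$.

Given a derivation $U$, put the items $(c_v,1)$ for the inputs $v\in U$ in front of the list of Lemma 4.2. The result is consistent, and in the satisfiable case its length is $O(M^{\gamma/2})$.

Conversely, if a consistent halfspace has $w(c_v)=0$, then $-w(y_v)\le w(a)-\tau<\Delta$. Hence it has at least $|T(w)|$ nonzero weights. In the unsatisfiable case $|T(w)|>\beta M\ge n^{1-\gamma}$. □

Theorem 5.1 does not yet bound the number of examples, since a learner may generalize well with a dense weight vector. For such a bound we must hide the private variables.

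Recall that, at constant confidence, $O(k\log n/\epsilon)$ examples suffice to learn lists of length $k$ if time is unlimited. In polynomial time, $O(n\log n/\epsilon)$ examples suffice [23]. In both cases the output is a decision list.

**Theorem 5.2** *Let $0<\gamma<1$ and $\kappa>0$, and assume RP ≠ NP. Then no learning algorithm that outputs halfspaces PAC learns decision lists of length at most $k$, for all $k\le n$ and with $\delta=1/4$, from*

$$k^\kappa\, n^{1-\gamma}\cdot\frac{\log^\kappa(2/\epsilon)}{\epsilon}$$

*examples. This holds even if $k$ is given to the algorithm.*

**Proof.** Suppose such an algorithm exists. Apply Theorem 3.1(1) with a positive $\gamma'<\gamma/(\kappa+1)$.

For each input $v$ add two variables. By an independent fair coin, call one of them $c_v$ and the other $c'_v$. The two *examples of $v$* are

$$\{y_v,a,c_v\}\ \text{(positive)}\qquad\text{and}\qquad\{b,c'_v\}\ \text{(negative)}.$$

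Give each of these $2M$ examples probability $\pi=1/(4M|R|)$, and spread the remaining probability uniformly over $R$. Put $\epsilon=\beta M\pi/8$. Each member of $R$ has probability greater than $\epsilon$. So an $\epsilon$-accurate halfspace is consistent with $R$ and errs on at most $\beta M/8$ of the other examples.

Run the learner on this distribution with its time bound enforced. Take $k=O(M^{\gamma'})$ to be the length bound for the list in the preceding proof. Accept $\varphi$ iff the output $(w,\tau)$ is such that $T(w)$ satisfies $C$ and $|T(w)|\le\beta M$. An unsatisfiable formula is never accepted.

Let $\varphi$ be satisfiable. For every outcome of the coins, the list of the preceding proof classifies all examples correctly, since it does not mention any $c'_v$. Thus the output is $\epsilon$-accurate with probability at least $3/4$.

Call an input *seen* if one of its examples was drawn. We have $2M\pi=16\epsilon/\beta$, $1/\epsilon=O(n)$ and $n=O(M^{1+\gamma'})$. The expected number of seen inputs is therefore

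$$O(k^\kappa n^{1-\gamma}\log^\kappa n)=o(M).$$

So with probability $1-o(1)$, at most $\beta M/2$ inputs are seen.

Condition on the training sample and the learner's random choices. Suppose that at most $\beta M/2$ inputs are seen, that the output is consistent with $R$, and that $|T(w)|>\beta M$. The coins of the unseen inputs are still fair and independent.

For $v\in T(w)$, at least one outcome of its coin causes an error. Otherwise, for either of its two variables $c$, the halfspace would reject $\{b,c\}$ and accept $\{y_v,a,c\}$. Subtracting the two inequalities would give $-w(y_v)<\Delta$.

The number of errors therefore dominates the number of heads in more than $\beta M/2$ fair tosses. By Chebyshev's inequality, the output is $\epsilon$-accurate with conditional probability $o(1)$.

It follows that, with probability $3/4-o(1)$, the output is $\epsilon$-accurate and $|T(w)|\le\beta M$. By Lemma 4.2(2) we then accept. □

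An on-line learner with mistake bound $B$ yields a PAC learner that uses $O(B\log(2B)/\epsilon)$ examples at constant confidence and outputs one of the on-line hypotheses [4]. Applying Theorem 5.2 with $\gamma/2$, we obtain the following.

**Corollary 5.3** *Unless RP = NP, there is no $\gamma>0$ for which a polynomial-time on-line algorithm with halfspaces as hypotheses learns decision lists of length $k$ with $\mathrm{poly}(k)\cdot n^{1-\gamma}$ mistakes.*

## 6 Heuristical Learning and Single Neurons

We turn to the two kinds of heuristical learning studied in [17], the first of which goes back to [22]. In this section examples are integer vectors, and the comparison is with the best halfspace or stripe.

- A halfspace is *safe* for a sample if it contains no negative example. Its *accept rate* is the fraction of positive examples it contains.
- A *reject stripe* answers positive if $w\cdot x>\tau_2$, answers negative if $w\cdot x<\tau_1$, and rejects otherwise, where $\tau_1\le\tau_2$. This is the rule of a sigmoidal neuron with two cut-off values.
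- A reject stripe is *safe* if none of its answers is wrong. Its *reject rate* is the fraction of all examples it rejects.

**Theorem 6.1** *Let $0<\gamma<1$ and $\kappa\ge1$. Each of the following problems is NP-hard for Hyperplanes-legal samples in $\mathbb Z^n$.*

1. *Distinguish samples with a safe halfspace of accept rate at least $1-n^{-1+\gamma}$ from samples on which every safe halfspace has accept rate at most $n^{-\kappa}$.*
2. *Distinguish samples with a safe stripe of reject rate at most $n^{-1+\gamma}$ from samples on which every safe stripe has reject rate at least $1-n^{-\kappa}$.*

**Proof.** For part 1, apply Theorem 3.1(1) with $\gamma'=\gamma/4$. We use a coordinate for each node $v$ and one extra coordinate, with unit vectors $e_v$ and $e_0$. Thus $M\le n\le M^{1+\gamma'}+1$.

Identify the inputs with $\mathbb F_M$, and fix $t_0=\lceil M^{\gamma'}\rceil$ distinct field elements $\xi_i$. For random $\mu,\nu\in\mathbb F_M$, the inputs $\mu+\nu\xi_i$ are uniform and pairwise independent. By Chebyshev's inequality, they all avoid a given set of density at least $\beta$ with probability at most $1/(\beta t_0)$.

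A *test* is a concatenation $(v_1,\dots,v_t)$ of $\ell$ such sequences, where $t=\ell t_0$. We choose the constant $\ell$ so that $(\beta t_0)^{-\ell}\le n^{-\kappa}$. For each of the $M^{2\ell}$ tests there is a positive example

$$2e_0-e_{v_1}-\dots-e_{v_t}.$$

With $\Lambda=12\cdot2^D$, the negative examples are

- $0$, $e_0$ and $\Lambda e_0-e_o$;
- $-2t\,e_v$ for each input $v$;
- $e_v-\sum_{u\in A}e_u$ for each guard $(v,A)$.

The hyperplane $x_0=2$ shows that the sample is legal.

Suppose $U$ is a derivation with at most $M^{\gamma'}$ nodes. Take $\tau=1$, $w_0=1/2$, $w_v=\Lambda$ for $v\in U$, and $w_v=0$ otherwise. Every negative example has value at most $1/2$, and every test avoiding $U$ has value 1. The fraction of tests meeting $U$ is at most $tM^{\gamma'-1}\le n^{-1+\gamma}$.

Now let $\varphi$ be unsatisfiable, and consider a safe halfspace that accepts at least one test. Since the origin is negative, we may scale so that $\tau=1$. Then $w_0<1$, and $w_v>-1/(2t)$ for all inputs $v$. An accepted test satisfies

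$$-\tfrac12<w_{v_1}+\dots+w_{v_t}\le2w_0-1<1 .$$

Hence $w_0>1/4$, and the test avoids the set $T=\{\text{inputs }v:\ w_v\ge2\}$.

Evaluate the circuit on $T$. Each guard gives $w_v<1+\sum_{u\in A}w_u$. As in Lemma 4.2, a false node of depth $i$ then has $w_v<3\cdot2^i-1$. But

$$w_o>\Lambda w_0-1>3\cdot 2^D-1 .$$

So $T$ satisfies the circuit, and $|T|>\beta M$. The accept rate is therefore at most $n^{-\kappa}$.

For part 2, use this construction with $\gamma/2$ and $\kappa+1$. Repeat all positive examples equally often, until the negative ones form at most a fraction $n^{-\kappa-1}$ of the sample.

In the satisfiable case, use the weights above with $\tau_1=-t\Lambda$ and $\tau_2=3/4$. This stripe is safe, and its reject rate is at most $n^{-1+\gamma/2}+n^{-\kappa-1}\le n^{-1+\gamma}$.

In the other case, the positive side of any safe stripe agrees on the sample with a safe halfspace. Every positive example outside it must be rejected. The reject rate is thus at least $(1-n^{-\kappa-1})^2\ge1-n^{-\kappa}$. □

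**Corollary 6.2** *Assume RP ≠ NP, and fix $0<r<1$ and $\kappa\ge1$. Suppose it is promised that some halfspace accepts no negative examples and accepts a random positive example with probability at least $r$. No learning algorithm can then guarantee, with confidence $1/2$, a halfspace that accepts a random negative example with probability at most $\epsilon$ and a random positive example with probability at least $n^{-\kappa}-\epsilon$.*

**Proof.** Apply Theorem 6.1(1) with $\gamma=1/2$ and $\kappa+1$. Run the learner on the uniform distributions over the positive and the negative examples, with $\epsilon=n^{-\kappa}/(2|S|)$. A successful run returns a safe halfspace of accept rate greater than $n^{-\kappa-1}$, and this can be checked. □

## 7 Conclusions and Open Problems

The degradation exponent of decision lists is 1, and allowing arbitrary weights does not lower it (assuming RP ≠ NP). For monomials it is much smaller. Awasthi, Blum and Sheffet [6] achieve the factor $O(n^{1/3+\gamma})$ with a larger hypothesis class. The algorithm of Chlamtáč, Makarychev and Vakilian [10] outputs a monomial and achieves $n^{1/3}$, up to factors polylogarithmic in the sample size.

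Our hard samples in Section 4 also quantify the case made in [17] for letting an architecture grow. One neuron loses a nearly linear factor on them, while two hidden units make no error.

We now compare our results with earlier lower bounds.

- **Disagreement.** Arora, Babai, Stern and Sweedyk [5] and Amaldi and Kann [3] obtain factors up to $2^{\log^{1-\gamma}n}$ for halfspaces, unless NP has quasi-polynomial algorithms. Feldman, Guruswami, Raghavendra and Wu [13] show that it is NP-hard to find a halfspace with error $1/2-\epsilon$ when a monomial has error $\epsilon$, for each constant $\epsilon$. Their soundness is stronger than ours, but their factor is constant. Polynomial NP-hardness was recently obtained by OpenAI for the related nearest codeword problem; see the account in [14]. We do not use it.

- **Short hypotheses.** Subpolynomial hardness factors for the shortest decision list and for the fewest nonzero weights appear in [3, 16, 27].

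- **Few examples.** Servedio [24] separated attribute-efficient from polynomial-time learning for specially constructed classes, under a cryptographic assumption. Klivans and Servedio [19] learn lists of length $k$ from $2^{\tilde O(k^{1/3})}\log n$ examples in time $n^{\tilde O(k^{1/3})}$. Their hypotheses are not halfspaces.

- **Accept rates.** Hardness of approximating the accept rate as such is known from [2, 8]. Theorem 6.1 combines an optimum within $n^{-1+\gamma}$ of 1 with an arbitrary inverse polynomial bound in the negative case.

Section 3 concerns the Minimum Monotone Satisfying Assignment problem. Subpolynomial hardness factors for it appear in [1, 12], and polynomial factors under a planted dense subgraph conjecture in [9]. Several of our tools are borrowed. Umans [26] used dispersers to encode witnesses as sparse inputs of circuits in which negations are available. Marx [20] used hashing to prove parameterized inapproximability for monotone circuits. Amplification by substituting a circuit into itself is standard. The code and the extractor come from [15, 21]. What makes these tools work here is the induction on pairs of facts in Lemma 3.3, together with the simulation in Lemma 4.2.

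Three questions remain open. The first is whether a learner with unrestricted hypotheses can achieve 1-DL-degradation $n^{1-\gamma}$. Our proofs say nothing about this, and for the same reason they leave Blum's question open for such learners. The second is whether Theorem 5.2 survives when the sample size may depend polynomially on $1/\epsilon$. The third is whether the factor in Theorem 4.5 can be raised to $n/(\log n)^{O(1)}$.
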